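# The Exact Limit of Nonmyopic Variance Reduction in Separable Attractive Spatio-Temporal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Meliou, Krause, Guestrin and Hellerstein showed that a single-step tour planner can meet submodular information requirements over a whole horizon, up to any slack, at logarithmic extra cost. Their experiments use variance reduction in a Kalman filter, which need not be submodular. We determine how much of the guarantee extends to this objective for noiseless readings of a separable Gaussian field that is first-order autoregressive in time and attractive in space. Suppose the optimal plan removes a fraction $k$ of the variance at each of $T$ timesteps, and let

$$\varphi(k)=\sup_{0<\omega<\pi/2}\frac{k-e^{-2\omega\tan\omega}}{2\sin^2\omega}.$$

Given an $\alpha$-approximate single-step planner for submodular rewards, we remove a fraction $\varphi((1-\epsilon)k)$ at $O(\alpha\log(T/\epsilon))$ times the optimal cost. When link costs may change over time, guaranteeing $\varphi(k)+\epsilon$ is NP-hard for all fixed $k\in(0,1)$ and $\epsilon>0$, even at $\Omega(T)$ times the optimal cost. This holds already for an exponential kernel with a nugget on a line. For small $k$ the threshold is asymptotically half of the optimum.

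## Introduction

A monitoring system must keep its estimate of a changing field accurate while paying for every tour that collects readings. Old readings remain informative, so the tours should be planned together. Meliou *et al.* (2007) formalized this task as nonmyopic spatio-temporal informative path planning (NSTIP). For submodular objectives, they turn an $\alpha$-approximate planner for one timestep into a planner that collects a $1-\epsilon$ fraction of the total requirement at $O(\alpha\log(1/\epsilon))$ times the optimal cost.

The objective in their experiments is variance reduction. They note that it is not always submodular, and point to evidence that it often is. It is natural to hope that their guarantee extends to variance reduction whenever the spatial problem is submodular and the dynamics are simple.

We show that it does not, and we find the exact loss for a standard family of such models. Our contributions are:

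- A hardness theorem for networks with time-varying costs. Unless P = NP, no efficient planner guarantees more than $\varphi(k)$, even with a budget inflated in proportion to the horizon.
- A sharp inequality between space-time variance reduction and a submodular surrogate. It lets any single-step black box approach $\varphi(k)$ at logarithmic extra cost.
- A proof that the loss disappears, at one further logarithmic factor in cost, when link costs vary over time by a bounded factor.

## The Variance Reduction Problem

There are $n$ sites $\mathcal V$ and timesteps $1,\dots,T$. The field is a centered Gaussian process with

$$\operatorname{Cov}(X_{u,s},X_{v,t})=K_{uv}\,\rho^{|s-t|},\qquad 0<\rho<1 .$$

This is the stationary Kalman model with transition matrix $\rho I$. We normalize $\operatorname{tr}K=n$. We assume that $K$ is *attractive*: it is positive definite, and $K^{-1}$ has no positive entry off the diagonal. Gaussian free fields are attractive. So is the *exponential kernel with a nugget* on a line,

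$$K_{uv}=(1-\delta)\,e^{-|\xi_u-\xi_v|}+\delta\,\mathbf 1[u=v],\qquad \xi_u\in\mathbb R,\quad 0<\delta<1. \tag{1}$$

At time $t$, a tour starts and ends at a base station, which carries no sensor. It reads $X_{u,t}$ exactly at each site $u$ it visits. Its cost is measured by a distance function $d_t$, whose values are nonnegative integers or $\infty$. Every tour that leaves the base has positive cost, and tours at the same timestep can be concatenated.

A plan $\mathcal A$ has one tour per timestep, and $\mathcal A_{1:t}$ denotes its readings up to time $t$. The objective is

$$f_t(\mathcal A)=\frac1n\sum_{v}\Big(\operatorname{Var}X_{v,t}-\operatorname{Var}(X_{v,t}\mid X_{\mathcal A_{1:t}})\Big)\in[0,1].$$

Given feasible requirements $k_t$, let $OPT$ be the least cost of a plan with $f_t\ge k_t$ for all $t$.

For attractive $K$, the purely spatial variance reduction

$$R_v(U)=K_{vU}K_{UU}^{-1}K_{Uv}$$

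is monotone and submodular in $U\subseteq\mathcal V$ (Lemma 1). So the problem with $T=1$ is submodular.

An *$\alpha$-approximate black box* takes a timestep, a budget and a normalized monotone submodular reward on the sites. It returns a tour within the budget that earns at least $1/\alpha$ of the best possible reward.

## A Limit on Nonmyopic Planning

Call a network a *star of clusters* if its reachable sites fall into disjoint clusters, travel inside a cluster is free, and travel between clusters passes through the base. The single-step problem on such a network is submodular maximization under a knapsack constraint. It has a polynomial-time black box with $\alpha=e/(e-1)$ (Sviridenko 2004).

**Theorem 1** *Fix $k\in(0,1)$ and $\epsilon>0$. There is $c>0$ such that, for every sufficiently large fixed $T$, it is NP-hard to distinguish the following cases, given an instance and a budget $B$.*

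*(a) Some plan of cost at most $B$ has $f_t\ge k$ for all $t$.*

*(b) Every plan of cost at most $cT\cdot B$ has $f_T\le\varphi(k)+\epsilon$.*

*The instances have kernel (1), and each $d_t$ is a star of clusters that depends on $t$. If $T$ may grow, the same gap with $cT$ replaced by $2^{\log^{1-\zeta}n}$ is NP-hard under quasi-polynomial reductions, for every fixed $\zeta\in(0,1)$.*

We will see that $\varphi(k)/k\to1/2$ as $k\to0$. Now impose a small requirement at time $T$ only. Theorem 1 shows that, unless P = NP, the guarantee of Meliou *et al.* cannot be extended to variance reduction for any slack below $1/2$. This applies to every polynomial-time algorithm, whether or not it uses a black box.

The construction rests on differencing. The region that can be reached moves steadily away from the sites that dominate the objective. A plan that reads the *same* site at two consecutive times can subtract the readings. This cancels the old part of the site's nugget and isolates the change in the field. A plan that reads two different sites, even at the same position, is left with nuggets much larger than that change. We arrange the clusters so that reading the same sites twice requires solving Label Cover. Each missed difference loses little, but the losses accumulate to $k-\varphi(k)$.

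## Reaching the Limit with a Black Box

### A Submodular Surrogate

Fix $t$ and a plan $\mathcal A$. For $y\in(0,1]$, let $U(y)$ be the set of sites read at some time $s\le t$ with $\rho^{2(t-s)}\ge y$. Define

$$F_t(\mathcal A)=\frac1n\sum_v\int_0^1R_v(U(y))\,dy .$$

The integral is a sum of at most $t$ terms. Intuitively, $F_t$ measures what we would learn if each visited sensor handed over its entire history.

**Theorem 2** *For attractive $K$, the function $F_t$ is monotone and submodular in the set of readings, and every plan satisfies*

$$\tfrac12F_t\;\le\;\varphi(F_t)\;\le\;f_t\;\le\;F_t .$$

These bounds do not depend on $n$, $T$, $\rho$ or the conditioning of $K$.

### Planning on the Surrogate

Algorithm 1 applies greedy covering, as in Wolsey (1982) and Meliou *et al.* (2007), to the deficit

$$\Delta(\mathcal A)=\sum_{t:\,k_t>0}\max\{0,\,1-F_t(\mathcal A)/k_t\}.$$

**Algorithm 1** *SurrogateCover*

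```
for B = 1, 2, 4, ... do
  A = empty plan; spent = 0
  while Δ(A) > ε and spent ≤ 2αB ln(T/ε) do
    for every t and every b in {1, 2, 4, ..., B} do
      call the black box at time t with budget b,
      rewarding the decrease in Δ
    if no returned tour decreases Δ then leave the while loop
    add to A the tour with the largest (decrease in Δ)/b
    spent = spent + b
  if Δ(A) ≤ ε then return A
```

**Theorem 3** *For attractive $K$ and $\epsilon\in(0,1/2)$, Algorithm 1 makes polynomially many black-box calls. It returns a plan of cost $O(\alpha\log(T/\epsilon))\cdot OPT$ with $F_t\ge(1-\epsilon)k_t$, and hence $f_t\ge\varphi((1-\epsilon)k_t)$, for all $t$.*

On stars of clusters, Theorems 1 and 3 meet. Every level below $\varphi(k)$ is attainable in polynomial time at cost $O(\log T)\cdot OPT$. Every level above it is NP-hard to attain even at cost $\Omega(T)\cdot OPT$.

### Networks with Stable Costs

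If a tour can be repeated at other times for a similar price, the missing differences can be bought.

**Theorem 4** *Let $K$ be attractive, let $T\ge2$ and $\epsilon\in(0,1/2)$, and suppose $d_s\le\kappa\,d_t$ for all $s,t$. Polynomially many black-box calls suffice to find a plan with $f_t\ge(1-\epsilon)k_t$ for all $t$, at cost $O(\alpha\kappa\log T\,\log(T/\epsilon))\cdot OPT$.*

## Evaluating the Threshold

The table gives rounded values of $\varphi$.

| Fraction $k$ removed by the optimum | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Threshold $\varphi(k)$ | 0.057 | 0.32 | 0.72 | 0.92 |

At the two ends (Lemma 2),

$$\varphi(k)\sim k/2\quad(k\to0),\qquad 1-\varphi(1-v)\sim\sqrt{2v/3}\quad(v\to0).$$

The experiments of Meliou *et al.* constrain the root mean variance $\sqrt{1-f_t}$. If the optimum holds it at a small value $r$, the threshold for efficient planners is about $(2/3)^{1/4}\sqrt r$.

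## Related Work

Das & Kempe (2008) give conditions under which variance reduction is submodular. Its submodularity in attractive models is known (Mahalanabis & Štefankovič 2012; Friedland & Gaubert 2013), and Lemma 1 only records a proof. Jawaid & Smith (2015) show that error objectives in Kalman sensor scheduling are not submodular in general. Chamon, Pappas, & Ribeiro (2019) prove approximate supermodularity, with constants that depend on the system. Theorem 2 covers a narrower class with a universal bound.

For submodular rewards, the standard lower bounds come from set cover (Feige 1998); see Jakkala *et al.* (2026) for Gaussian process path planning. A logarithmic increase in budget overcomes those bounds. Stronger hardness is known for general sparse regression (Foster, Karloff, & Thaler 2015) and for sensor selection in general Kalman filters (Ye, Roy, & Sundaram 2017). In Theorem 1 the spatial objective is submodular, the dynamics are scalar, and an algorithm matches the bound. We know of no earlier exact threshold for this problem. On general networks, the algorithm of Belgi & Nutov (2026) supplies a polynomial-time black box with $\alpha=O(\log n)$.

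Several ideas in the proofs come from elsewhere. The values of a Brownian sheet on a decreasing curve can carry less information than its values in the region below. This is the classical failure of the sharp Markov property (see Dalang & Walsh 1992). Charging for lists of labels follows the Min-Rep problem of Kortsarz (2001). Optimizing through submodular bounds is known as sandwich approximation (Lu, Chen, & Lakshmanan 2015).

## Conclusions

For noiseless readings of separable attractive Kalman models with time-varying link costs, $\varphi$ is the exact limit of efficient nonmyopic planning at logarithmic extra cost, given a single-step black box and assuming P ≠ NP. Spatial submodularity guarantees asymptotically half of the optimal variance reduction, and in the worst case no more. We leave open how much extra budget suffices to pass the threshold, and what the threshold becomes with measurement noise or nonseparable dynamics.

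## References

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Belgi, A., and Nutov, Z. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

Chamon, L. F. O.; Pappas, G. J.; and Ribeiro, A. 2019. Approximate supermodularity of Kalman filter sensor selection. arXiv:1912.03799.

Dalang, R. C., and Walsh, J. B. 1992. The sharp Markov property of the Brownian sheet and related processes. *Acta Math.* 168.

Das, A., and Kempe, D. 2008. Algorithms for subset selection in linear regression. In *STOC*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Foster, D.; Karloff, H.; and Thaler, J. 2015. Variable selection is hard. In *COLT*.

Friedland, S., and Gaubert, S. 2013. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.* 438.

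Jakkala, K.; Wakulicz, J.; Dansereau, D. G.; Akella, S.; Liu, L.; and O'Kane, J. M. 2026. Informative path planning with Gaussian processes: Error bounds, algorithms, and benchmarks. arXiv:2611.16877.

Jawaid, S. T., and Smith, S. L. 2015. Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems. *Automatica* 61.

Kortsarz, G. 2001. On the hardness of approximating spanners. *Algorithmica* 30(3).

Lu, W.; Chen, W.; and Lakshmanan, L. V. S. 2015. From competition to complementarity: Comparative influence diffusion and maximization. *PVLDB* 9(2).

Mahalanabis, S., and Štefankovič, D. 2012. Subset selection for Gaussian Markov random fields. arXiv preprint.

Meliou, A.; Krause, A.; Guestrin, C.; and Hellerstein, J. M. 2007. Nonmyopic informative path planning in spatio-temporal models. In *AAAI*.

Raz, R. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27(3).

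Sviridenko, M. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32(1).

Wolsey, L. A. 1982. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2(4).

Ye, L.; Roy, S.; and Sundaram, S. 2017. On the complexity and approximability of optimal sensor selection for Kalman filtering. arXiv:1711.01920.

## Proofs

All variables are centered and jointly Gaussian. We use two descriptions of the variance reduction of a variable $Y$ given a set of readings.

- **(P)** It is the maximum of $2\operatorname{Cov}(G,Y)-\operatorname{Var}G$ over linear combinations $G$ of the readings.
- **(D)** It is at most $\operatorname{Var}h$ for any $h$ that has the same covariance as $Y$ with every reading. Indeed, $h$ and $Y$ then have the same conditional expectation.

**Lemma 1** *If $K$ is attractive, then $K$ and all regression vectors $K_{UU}^{-1}K_{Uv}$ are entrywise nonnegative, and each $R_v$ is monotone and submodular. The kernel (1) is attractive.*

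**Proof:** Write $Q=K^{-1}=\|Q\|I-N$, so that $N$ is entrywise nonnegative. Let $\bar U=\mathcal V\setminus U$. The eigenvalues of $N_{\bar U\bar U}$ lie in $[0,\|Q\|)$, so

$$Q_{\bar U\bar U}^{-1}=\sum_{j\ge0}\|Q\|^{-j-1}(N_{\bar U\bar U})^j\ge0 .$$

This matrix is the conditional covariance given $U$. Taking $U=\emptyset$ gives $K\ge0$. The regression coefficients are $-Q_{\bar U\bar U}^{-1}Q_{\bar UU}\ge0$ for sites outside $U$, and unit vectors for sites in $U$. The series also shows that $R_v(U)$ is the total weight of the closed walks at $v$ that meet $U$. This is a coverage function.

The kernel (1) is the covariance of the leaves of a Gaussian tree model with positive edge correlations: the distinct positions form a latent chain, and each site hangs from its position. The precision matrix of the whole tree has nonpositive off-diagonal entries. Marginalizing the latent nodes $L$ subtracts $Q_{\mathcal VL}Q_{LL}^{-1}Q_{L\mathcal V}\ge0$, which preserves this property. ■

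**Lemma 2** *The function $\varphi$ is nondecreasing on $[0,1]$ and continuous on $(0,1)$. It satisfies $\varphi(k)\ge k/2$ and has the two asymptotic forms stated above.*

**Proof:** Let $g(\omega)=(e^{-2\omega\tan\omega}-\cos2\omega)/(2\sin^2\omega)$. Then

$$1-\varphi(1-v)=\inf_\omega\Big[g(\omega)+\frac{v}{2\sin^2\omega}\Big].$$

We have $g>0$. This is clear for $\omega\ge\pi/4$. For smaller $\omega$ it follows from $\ln\cos2\omega=-2\operatorname{artanh}(\tan^2\omega)<-2\omega\tan\omega$. So $\varphi$ is a finite supremum of increasing affine functions, which gives monotonicity and continuity.

Also $g(\omega)=\omega^2/3+O(\omega^4)$ near $0$, and $g\to1/2$ at $\pi/2$. As $v\to0$, the infimum is therefore asymptotic to $\min_\omega[\omega^2/3+v/(2\omega^2)]=\sqrt{2v/3}$.

Letting $\omega\to\pi/2$ gives $\varphi(k)\ge k/2$. A term of the supremum is positive only if $e^{-2\omega\tan\omega}<k$. As $k\to0$ this forces $\omega\to\pi/2$, so $\varphi(k)\sim k/2$. ■

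**The extremal curve.** Both the hard instance and the estimator in Theorem 2 come from one curve. For $\lambda=1/(2\sin^2\omega)>1/2$, put

$$D(\theta)=\lambda-2\theta(1-\theta),\qquad J=\int_0^1\frac{d\theta}{D(\theta)}=2\omega\tan\omega,\qquad y_*=e^{-J}.$$

Thus $\varphi(k)=\sup_\lambda\lambda(k-y_*)$. For $\theta\in[0,1]$ define

$$x=\exp\Big(-\int_0^\theta\frac{2z\,dz}{D(z)}\Big),\qquad y=y_*\exp\Big(\int_0^\theta\frac{2(1-z)\,dz}{D(z)}\Big). \tag{2}$$

Since $D(z)=D(1-z)$, both integrals equal $J$ at $\theta=1$. So $y$ increases from $y_*$ to $1$ while $x$ decreases from $1$ to $y_*$. Regard $x$ and $\theta$ as functions of $y$, and set

$$S^+=y_*+\int_{y_*}^1x\,dy,\qquad S^-=y_*+\int_{y_*}^1(1-\theta)\,x\,dy .$$

**Lemma 3** *We have $S^-=\lambda(S^+-y_*)\le\varphi(S^+)$. Moreover, $S^+$ is continuous in $\lambda$ and takes every value in $(0,1)$.*

**Proof:** By (2), $d\ln(xy)=-dD/D$. Hence $xy=\lambda y_*/D$ and $x\,dy=2\lambda y_*(1-\theta)D^{-2}\,d\theta$. Substituting $z=1-\theta$,

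$$\lambda S^+-S^-=(\lambda-1)y_*+\lambda y_*\int_0^1\frac{2z(\lambda-z)}{D(z)^2}\,dz=(\lambda-1)y_*+\lambda y_*\Big[\frac{z^2}{D(z)}\Big]_0^1=\lambda y_* .$$

The formula for $x\,dy$ gives continuity in $\lambda$. Since $xy\le\lambda y_*/(\lambda-\frac12)=y_*/\cos^2\omega$, we have

$$e^{-J}\le S^+\le\min\{1,\;e^{-J}(1+J/\cos^2\omega)\}.$$

So $S^+\to1$ as $\omega\to0$, and $S^+\to0$ as $\omega\to\pi/2$. ■

**Proof:** [of Theorem 1] By Lemmas 2 and 3, we can choose a rational $\lambda$ with $S^+>k$ and $S^-\le\varphi(k)+\epsilon/2$. Fix a positive rational $\delta\le\min\{\epsilon/12,\,(S^+-k)/5\}$.

*Discretizing the curve.* Choose $\rho$ with $\rho^{2(T-1)}=y_*$. For $1\le s\le T$, put $y_s=\rho^{2(T-s)}$ and $x_s=x(y_s)$. Put $y_0=0$ and $\tau=\rho^{-2}-1$. Define

$$a_s=x_s(y_s-y_{s-1}),\qquad \gamma_1=1,\qquad \gamma_s=\frac{y_s-y_{s-1}}{y_s-y_{s-1}x_s/x_{s-1}}\in(0,1)\quad(s\ge2).$$

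Let $S_T^+=\sum_sa_s$ and $S_T^-=\sum_s\gamma_sa_s$. Note that $a_1=y_*$. If $T\to\infty$ and $y_s\to y\in(y_*,1)$, then

$$\gamma_s\to\Big(1-\frac{d\ln x}{d\ln y}\Big)^{-1}=1-\theta(y).$$

Bounded convergence gives $S_T^\pm\to S^\pm$. Take $T$ large enough that $|S_T^\pm-S^\pm|\le\delta$ and $\tau\le2J/T$.

*The gadget.* A gadget has *target* sites at position $0$, which are never reachable. For each $s$ it also has *level-$s$* sites at position $-\frac12\ln x_s$. A level-$s$ site can be read only at time $s$ (a *late* reading) and, if $s\ge2$, at time $s-1$ (an *early* reading). The kernel is (1).

Let $W$ be a Brownian sheet, so that $\operatorname{Cov}(W(x,y),W(x',y'))=\min(x,x')\min(y,y')$. Let the $E_u$ be standard Brownian motions, independent of each other and of $W$. Put $\nu=\delta/(1-\delta)$. Comparing covariances, the field at a site $u$ with position $-\frac12\ln x$ can be represented as

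$$X_{u,t}=\sqrt{\frac{1-\delta}{x\,y_t}}\;\Big(W(x,y_t)+\sqrt{\nu x}\,E_u(y_t)\Big). \tag{3}$$

We identify a reading with the expression in parentheses. Write

$$O_s=W(x_s,y_s),\qquad H_s=O_s-W(x_s,y_{s-1}).$$

**Lemma 4** *Suppose that a level-1 site is read, and that at each level $s\ge2$ some site is read both early and late. Then at every time $t$, each target has variance reduction at least $(1-\delta)^2S_T^+$.*

**Proof:** Take the level-1 reading and, for $2\le s\le t$, the difference of the two readings at level $s$. These $t$ variables are increments over disjoint ranges of $y$, so they are independent. The $s$-th has variance $(1+\nu)a_s$ and covariance $a_s$ with $W(1,y_t)$. By (3), together they reduce a target's variance by $(1-\delta)^2y_t^{-1}\sum_{s\le t}a_s$.

The quantity $y_t^{-1}\sum_{s\le t}a_s$ is a running weighted average of the decreasing sequence $x_s$. It is therefore smallest at $t=T$, where it equals $S_T^+$. ■

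**Lemma 5** *Suppose that no site of the gadget is read at two different times, and that there are at most $g$ early readings. Then at time $T$, each target has variance reduction at most $S_T^-+g\tau^2/\delta$.*

**Proof:** A target's nugget is independent of all readings, so it suffices to bound the reduction for $Y=W(1,1)$.

Put $N_1=O_1$ and $N_s=O_s-(x_s/x_{s-1})O_{s-1}$. For $r<s$, both $N_s$ and $H_s$ are uncorrelated with $O_r$. For $r\ge s$,

$$\operatorname{Cov}(H_s,O_r)=x_r(y_s-y_{s-1})=\gamma_s\operatorname{Cov}(N_s,O_r).$$

So the $N_s$ are an orthogonal basis for the span of $O_1,\dots,O_T$. Moreover, $\operatorname{Var}N_s=a_s/\gamma_s$ and $\mathbb E[H_s\mid O_{1:T}]=\gamma_sN_s$. Direct calculation also gives $\operatorname{Cov}(Y,N_s)=\operatorname{Cov}(Y,H_s)=a_s$.

Let $h_0=\mathbb E[Y\mid O_{1:T}]=\sum_s\gamma_sN_s$. Then $\operatorname{Var}h_0=S_T^-$, and

$$\operatorname{Cov}(Y-h_0,\,O_s)=0,\qquad \operatorname{Cov}\big(Y-h_0,\,W(x_s,y_{s-1})\big)=-(1-\gamma_s)a_s .$$

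Thus $h_0$ has the same covariance as $Y$ with every late reading. We correct it for the early ones. An early reading of a level-$s$ site $u$ contains the noise term $\eta_u=\sqrt{\nu x_s}\,E_u(y_{s-1})$. Since $u$ is read only once, $\eta_u$ is independent of $W$ and of every other reading. Hence

$$h=h_0-\sum_{u\text{ read early}}\frac{(1-\gamma_{s(u)})\,a_{s(u)}}{\operatorname{Var}\eta_u}\;\eta_u,$$

where $s(u)$ is the level of $u$, has the same covariance as $Y$ with all readings. Each correction adds variance at most

$$\frac{a_s^2}{\nu x_sy_{s-1}}=\frac{x_sy_{s-1}\tau^2}{\nu}\le\frac{\tau^2}{\delta}.$$

Now apply (D). ■

*The reduction.* A Label Cover instance is a bipartite graph with edge set $\mathcal E$, together with a map $\pi_e$ from left labels to right labels for each edge. A labeling satisfies $e=(p,q)$ if $\pi_e$ sends the label of $p$ to the label of $q$. We use the following theorem (Arora *et al.* 1998; Raz 1998). For $0<\sigma<1/2$, a 3SAT formula of size $m$ can be mapped in time $m^{O(\log(1/\sigma))}$ to such an instance. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\sigma$ fraction of the edges. We take $\sigma=\delta^3/T^4$.

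Create one gadget per edge $e$, and for now make different gadgets independent. Gadget $e$ has a level-$s$ site $(e,s,i)$ for each left label $i$. Add equally many targets to every gadget, enough that targets make up at least a $1-\delta$ fraction of the sites. There are two kinds of clusters.

- For $s\ge2$, a left vertex $p$ and a label $i$, the cluster $\{(e,s,i):e\ni p\}$ is reachable at time $s-1$. Its distance from the base is $\deg p$.
- For $s\ge1$, a right vertex $q$ and a label $j$, the cluster $\{(e,s,i):e\ni q,\ \pi_e(i)=j\}$ is reachable at time $s$. Its distance from the base is $\deg q$.

Nothing else is reachable. The clusters available at any one time are disjoint. Put

$$B=4T|\mathcal E|,\qquad c=\min\{1,\;\delta^2/(8J^2)\}.$$

*Completeness.* Given a labeling that satisfies every edge, visit the clusters of its labels at every level. This costs $2(2T-1)|\mathcal E|\le B$. Lemma 4 applies to every gadget, so for all $t$,

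$$f_t\ge(1-\delta)^3S_T^+\ge S^+-4\delta\ge k+\delta .$$

*Soundness.* Suppose the formula is unsatisfiable, and take a plan of cost at most $cTB$. For $e=(p,q)$, let $g_e$ and $g'_e$ count the visited clusters of $p$ and of $q$, over all levels. The cost is at least $2\sum_e(g_e+g'_e)$. So the average of $g_e+g'_e$ over the edges is at most $2cT^2$. Gadget $e$ has at most $g_e$ early readings.

Call $e$ *matched* if a site of its gadget is read at two different times, and *heavy* if $g_e+g'_e>2T^2/\delta$. At most a $\delta$ fraction of the edges are heavy. Independently give each vertex the label of a uniformly random visited cluster of that vertex, if it has one. A matched edge that is not heavy is then satisfied with probability at least $1/(g_eg'_e)\ge\delta^2/T^4$. By the choice of $\sigma$, such edges form at most a $\delta$ fraction. So at most a $2\delta$ fraction of all edges are matched.

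Bound the variance reduction by $1$ at nontarget sites and in matched gadgets, and use Lemma 5 elsewhere. This gives

$$f_T\le\delta+2\delta+S_T^-+\frac{2cT^2\tau^2}{\delta}\le S^-+5\delta\le\varphi(k)+\epsilon-\delta .$$

*One line and finite precision.* Place the gadgets far apart on a single line. Round $\rho$, and $e^{-|\xi-\xi'|}$ for consecutive distinct positions $\xi,\xi'$, to rationals. Before and after this change, the space-time covariance matrix has unit diagonal and least eigenvalue at least $\delta(1-\rho)/(1+\rho)$. Let $\mu=\Omega(1/T)$ be a common lower bound.

Suppose that no entry changes by more than $\delta\mu/(nT)$. Then each of the two quadratic forms is at most $1+\delta$ times the other. Conditional variances are minima of these forms, so every $f_t$ changes by at most $\delta$. Gaps of length $O(\log nT)$ and $O(\log nT)$ bits of precision suffice for this. We obtain (a) and (b) with kernel (1).

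For fixed $T$ the reduction takes polynomial time. For the last assertion, take $T=2^{\lceil\log^rm\rceil}$ with $(r+1)(1-\zeta)<r$. Then $\log n=O(\log^{r+1}m)$, the reduction is quasi-polynomial, and $cT\ge2^{\log^{1-\zeta}n}$ for large $m$. ■

**Proof:** [of Theorem 2] For each $y$, the map from readings to $U(y)$ preserves unions. So Lemma 1 shows that $F_t$ is monotone and submodular.

Let $Z(y)$ be a Brownian motion in $\mathbb R^{\mathcal V}$ with covariance $yK$. For $s\le t$, put $y_s=\rho^{2(t-s)}$. We may take $X_{u,s}=Z_u(y_s)/\sqrt{y_s}$. Fix a site $v$, so that $X_{v,t}=Z_v(1)$, and write $r(y)=R_v(U(y))$.

*Upper bound.* Every linear combination of readings has the form $G=\int_0^1q(y)^\top dZ(y)$, where $q(y)$ is supported on $U(y)$. Therefore

$$2\operatorname{Cov}(G,Z_v(1))-\operatorname{Var}G=\int_0^1\big(2(Kq)_v-q^\top Kq\big)\,dy\le\int_0^1r(y)\,dy .$$

By (P), $f_t\le F_t$.

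*Lower bound.* For a site $u$ last read at time $s\le t$, let $\ell_u=y_s$. Thus $U(y)=\{u:\ell_u\ge y\}$. Let $\beta(y)\ge0$ be the regression vector of $v$ on $U(y)$, extended by zeros. For $y\le z$ we have $U(z)\subseteq U(y)$, so the normal equations give $\beta(y)^\top K\beta(z)=r(z)$. Define

$$G_y=\sum_{u\in U(y)}\beta_u(y)\,\frac{Z_u(\ell_u)}{\ell_u}.$$

This is a linear combination of readings, and $\operatorname{Cov}(G_y,Z_v(1))=r(y)$. For $y\le z$,

$$\operatorname{Cov}(G_y,G_z)=\sum_{u\in U(y),\,w\in U(z)}\frac{\beta_u(y)\,\beta_w(z)\,K_{uw}}{\max(\ell_u,\ell_w)}\le\frac{r(z)}{z}. \tag{4}$$

The inequality holds because $\ell_w\ge z$ and every numerator is nonnegative by Lemma 1.

Let $m\ge0$ be integrable, and let $M(y)=\int_0^ym$. Apply (P) to $G=\int_0^1m(y)G_y\,dy$. By (4), $\operatorname{Var}G\le2\int_0^1m(z)M(z)\,r(z)\,z^{-1}dz$. So the variance reduction at $v$ is at least

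$$\int_0^12m(y)\Big(1-\frac{M(y)}y\Big)r(y)\,dy .$$

Fix any $\lambda>1/2$, and let $\theta(y)$ be given by (2). Take $M=0$ on $[0,y_*]$ and $M(y)=y\,\theta(y)$ on $[y_*,1]$. This function is continuous and nondecreasing. On $(y_*,1)$ its derivative is

$$m=\theta+\frac{D(\theta)}{2(1-\theta)}=\frac{\lambda}{2(1-\theta)} .$$

Thus $2m(1-M/y)=\lambda$ on that interval. Since $r\le K_{vv}$, the variance reduction at $v$ is at least

$$\lambda\int_{y_*}^1r(y)\,dy\;\ge\;\lambda\Big(\int_0^1r(y)\,dy-y_*K_{vv}\Big).$$

Averaging over $v$ gives $f_t\ge\lambda(F_t-y_*)$. Taking the supremum over $\lambda$ gives $f_t\ge\varphi(F_t)$, and Lemma 2 gives $\varphi(F_t)\ge F_t/2$. ■

**Proof:** [of Theorem 3] We may assume that some $k_t$ is positive, so $OPT\ge1$. By Theorem 2, the decrease in $\Delta$ is a monotone submodular reward, and an optimal plan has deficit $0$.

Consider a round with $B\ge OPT$. Round the costs of the nonempty optimal tours up to powers of two. Each rounded cost is at most $B$, and their sum is at most $2B$. By submodularity, the marginal gains of these tours sum to at least $\Delta(\mathcal A)$. So the selected tour, with budget $b$, gains at least $b\,\Delta(\mathcal A)/(2\alpha B)$. Hence

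$$\Delta(\mathcal A)\le T\,e^{-\mathrm{spent}/(2\alpha B)}$$

throughout the round, and the round succeeds.

The algorithm therefore stops with $B<2\,OPT$, and its plan costs at most $2\alpha B\ln(T/\epsilon)+B$. The condition $\Delta\le\epsilon$ gives $F_t\ge(1-\epsilon)k_t$ for every $t$. Each selected tour adds a new reading, so a round selects at most $nT$ tours. There are $O(\log 2OPT)$ rounds, and each selection takes $O(T\log 2OPT)$ calls. ■

**Proof:** [of Theorem 4] Let $\mathcal A$ be the plan from Theorem 3. Consider each dyadic interval $(i2^j,(i+1)2^j]$ with $0\le j\le\lceil\log_2T\rceil$. Repeat all tours of $\mathcal A$ from that interval at both times $i2^j$ and $(i+1)2^j$, omitting times outside $[1,T]$. The new plan $\mathcal A'$ costs $O(\kappa\log T)$ times as much as $\mathcal A$. It suffices to show that $f_t(\mathcal A')\ge F_t(\mathcal A)$.

The binary expansion of $t$ gives times $0=t_0<t_1<\dots<t_r=t$ such that the intervals $(t_{i-1},t_i]$ are dyadic and have strictly decreasing lengths. Let $U_i$ be the set of sites that $\mathcal A$ reads during $(t_{i-1},t]$.

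The interval $(t_i,t]$ lies in a dyadic interval with left endpoint $t_i$. So $\mathcal A'$ reads all of $U_i$ at time $t_i$. For $i\ge2$ it also reads $U_i\subseteq U_{i-1}$ at time $t_{i-1}$.

Use the notation of the proof of Theorem 2, with $y_0=0$. The plan $\mathcal A'$ determines the increments $Z_u(y_{t_i})-Z_u(y_{t_{i-1}})$ for all $u\in U_i$. Increments for different $i$ are independent, so together they reduce the variance of $Z_v(1)$ by

$$\sum_{i=1}^r(y_{t_i}-y_{t_{i-1}})\,R_v(U_i).$$

For $y\in(y_{t_{i-1}},y_{t_i}]$, the set $U(y)$ of the plan $\mathcal A$ is contained in $U_i$. The sum is therefore at least $\int_0^1R_v(U(y))\,dy$. Averaging over $v$ completes the proof. ■
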